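\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\X}{\bm{X}}
\newcommand{\Xh}{\hat{\bm{X}}}
\newcommand{\HH}{\bm{H}}
\newcommand{\G}{\bm{G}}
\newcommand{\W}{\bm{W}}
\newcommand{\et}{\bm{\eta}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\uu}{\bm{u}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\argmin}{\operatorname*{argmin}}

\title{On the Sharp Regularization Threshold of the Amplitude-Based Lasso\\ for Low-Rank Matrix Recovery from Gaussian Measurements}
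\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how small $\lambda$ can be in the amplitude-based Lasso $\min_{\X}\||\A(\X)|-\y\|_2^2+\lambda\|\X\|_*$. Here $\y=|\A(\X_0)|+\et$, the matrix $\X_0\in\R^{n\times m}$ has rank at most $r$, and $\A$ consists of $p\gtrsim(m+n)r$ Gaussian measurements. Ge and Xu bounded the error by a multiple of $\lambda\sqrt r/p+\|\et\|_2/\sqrt p$ for $\lambda>2\sqrt{2p}\|\et\|_2$. Set $\lambda_c=2(\sqrt m+\sqrt n)\|\et\|_2$. For fixed $\X_0$ and $\et$ and $\lambda\ge(1+\epsilon)\lambda_c$, we improve the second term to $|\sum_i\eta_i|/p$ with high probability, which gives the minimax rate under Gaussian noise. Our main result is that $\lambda_c$ cannot be lowered. Suppose that $(m+n)r\ll p\ll mn$, that $\|\X_0\|_F$ is fixed, and that the noise is independent of $\A$ and i.i.d.\ with mean zero and variance $\sigma^2>0$. If $\lambda/\lambda_c\to\ell<1$, then the error of every solution converges to an explicit positive constant. For Gaussian noise this constant has order $(1-\ell)^2\sigma^3/(\sigma+\|\X_0\|_F)^2$. The Lasso with signed measurements is consistent in the same regime. For arbitrary noise, we extend the bound of Ge and Xu to $\lambda\ge\lambda_c/2$, and to all $\lambda>0$ when $p\le mn/2$. The same arguments prove a conjecture of Huang and Xu on sparse phase retrieval.
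\end{abstract}

\section{Introduction}

\subsection{Problem Setup}

\subsubsection{Low-rank phase retrieval}
Low-rank phase retrieval asks for a matrix $\X_0\in\R^{n\times m}$ with $\rank(\X_0)\le r$ when only the noisy magnitudes
\[
\y=|\A(\X_0)|+\et,\qquad \A(\X)=(\langle\bm A_1,\X\rangle,\ldots,\langle\bm A_p,\X\rangle)^\top,
\]
are known. Throughout, $1\le r\le\min\{m,n\}$ and $\A$ is a \emph{Gaussian measurement ensemble}: all entries of all the $\bm A_i$ are independent $\mathcal N(0,1)$ variables. Since $\X_0$ and $-\X_0$ produce the same data, errors are measured by
\[
\dist(\X,\X_0):=\min\{\|\X-\X_0\|_F,\|\X+\X_0\|_F\}.
\]
We study the amplitude-based Lasso
\begin{equation}\label{lasso}
\Xh\in\argmin_{\X\in\R^{n\times m}}\ \||\A(\X)|-\y\|_2^2+\lambda\|\X\|_*,\qquad\lambda>0,
\end{equation}
where $\|\cdot\|_*$ is the nuclear norm. This problem is not convex, and a solution always means a global minimizer.

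\subsubsection{The regularization parameter}
Ge and Xu \cite[Theorem 1.8]{GX} proved that if $p\gtrsim(m+n)r$ and $\lambda>2\sqrt{2p}\|\et\|_2$, then with high probability
\begin{equation}\label{gx}
\dist(\Xh,\X_0)\lesssim\frac{\lambda\sqrt r}{p}+\frac{\|\et\|_2}{\sqrt p}.
\end{equation}
In this range of $\lambda$, the right-hand side is at least $\sqrt r\|\et\|_2/\sqrt p$. For $\mathcal N(0,\sigma^2)$ noise it does not decay as $p$ grows, whereas the Lasso with signed measurements attains the error $\sigma\sqrt{(m+n)r/p}$ \cite{CP}. This raises the question of how far $\lambda$, and with it the bound \eqref{gx}, can be lowered.

\subsection{Our Contributions}
The letters $C,c$ denote positive absolute constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. We put $x_\pm=\max\{\pm x,0\}$, entrywise for vectors. Our results are stated in terms of
\[
\kappa:=\sqrt m+\sqrt n,\qquad\lambda_c:=2\kappa\|\et\|_2 .
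\]

\subsubsection{Noise Independent of the Measurements}
We first show that, for $\lambda$ slightly above $\lambda_c$, the second term of \eqref{gx} can be replaced by the mean of the noise.

\begin{thm}\label{thm:upper}
Let $p\ge C\kappa^2r$ and $0<t\le\kappa$. Fix $\X_0$ with $\rank(\X_0)\le r$, a vector $\et\in\R^p$, and $\lambda>0$ with $\lambda\ge2(\kappa+t)\|\et\|_2$. With probability at least $1-8\exp(-ct^2)$, every solution to \eqref{lasso} satisfies
\begin{equation}\label{upper}
\dist(\Xh,\X_0)\lesssim\frac{\lambda\sqrt r}{p}+\frac1p\Big|\sum_{i=1}^p\eta_i\Big|.
\end{equation}
\end{thm}

Our main theorem shows that this condition on $\lambda$ is sharp, including the factor $2$, and computes the error when it fails. Let $\xi$ be a random variable with $\E\xi=0$ and $\E\xi^2=\sigma^2\in(0,\infty)$, and let $g\sim\mathcal N(0,1)$ be independent of $\xi$. For $b\ge0$, set
\[
Z_b:=(b|g|+\xi)_+,\qquad M(b):=\E[|g|Z_b],\qquad S(b):=\big(\E Z_b^2-M(b)^2\big)^{1/2}.
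\]

\begin{thm}\label{thm:main}
Consider a sequence of problems \eqref{lasso} with deterministic $\X_0,\et,\lambda$ such that
\begin{itemize}
\item[(i)] $\kappa^2r/p\to0$, $p/(mn)\to0$, $\rank(\X_0)\le r$, and $\|\X_0\|_F=s\ge0$ is fixed;
\item[(ii)] the empirical distribution of $\eta_1,\ldots,\eta_p$ converges weakly to the law of $\xi$, and $\|\et\|_2^2/p\to\sigma^2$;
\item[(iii)] $\lambda/\lambda_c\to\ell\in[0,\infty)$.
\end{itemize}
Then $\dist(\Xh,\X_0)\to\Err$ in probability, uniformly over all solutions $\Xh$. If $\ell\ge1$, then $\Err=0$. If $\ell<1$, then
\[
\Err=\E\big[|g|\,(b|g|+\xi)_-\big]>0,
\]
where $b$ is the unique solution in $[s,\infty)$ of
\begin{equation}\label{beq}
(b-s)\,S(b)=\ell\sigma M(b).
\end{equation}
If $s>0$, then also $\dist\big(\Xh,(1+\Err/s)\X_0\big)\to0$ in probability.
\end{thm}

By conditioning, the theorem applies when the $\eta_i$ are i.i.d.\ copies of $\xi$, independent of $\A$. Under (i)--(iii) the right-hand side of \eqref{upper} tends to zero. Hence \eqref{upper} fails for every $\ell<1$, every $s$ and every such noise law. For Gaussian noise the size of the failure is as follows.

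\begin{cor}\label{cor:gauss}
If $\xi\sim\mathcal N(0,\sigma^2)$ in Theorem \ref{thm:main}, then
\[
\Err\asymp(1-\ell)_+^2\,\frac{\sigma^3}{(\sigma+s)^2}.
\]
For $\ell=0$ we have $\Err=\frac1\pi\big(\sigma-s\arctan(\sigma/s)\big)$, read as $\sigma/\pi$ when $s=0$.
\end{cor}

\begin{remark}
The threshold is caused by the loss of the signs. Under (i)--(iii), the Lasso for the signed data $\A(\X_0)+\et$ has vanishing error for every $\ell$ (Remark \ref{rmk:linear}). Informally, both estimators start to fit the noise below $\lambda_c$. An amplitude can follow the noise upward freely but downward only as far as zero, and this one-sided fit inflates the estimate. For $s>0$ the limiting error is thus an error of scale.
\end{remark}

For $\mathcal N(0,\sigma^2)$ noise, fixed $\epsilon\in(0,1]$ and $\lambda=(1+\epsilon)\lambda_c$, Theorem \ref{thm:upper} gives the error $O(\sigma\kappa\sqrt{r/p})$ with high probability. A standard argument shows that no estimator has a better rate.

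\begin{thm}\label{thm:minimax}
Let $\max\{m,n\}\ge2$, and let $\et\sim\mathcal N(\bm0,\sigma^2\bm I_p)$ be independent of $\A$. For every estimator $\tilde\X=\tilde\X(\A,\y)$ there is an $\X_0$ with $\rank(\X_0)\le r$ and $\|\X_0\|_F\le\sigma\kappa\sqrt{r/p}$ such that $\dist(\tilde\X,\X_0)\ge c\sigma\kappa\sqrt{r/p}$ with probability at least $1/8$.
\end{thm}

\begin{remark}
For these signals and $\sigma=1$, \cite[Theorem 1.4]{GX} as printed would give the error $O(\kappa^2r\log p/p)$ for the rank-constrained model. Theorem \ref{thm:minimax} excludes this when $p/\log^2p\gg\kappa^2r$. The argument in \cite{GX} bounds the \emph{square} of the error by the stated quantity.
\end{remark}

\subsubsection{Arbitrary Noise}
We next allow $\X_0$ and $\et$ to depend on $\A$.

\begin{thm}\label{thm:worst}
Let $p\ge C\kappa^2r$. With probability at least $1-2\exp(-cp)$, the following holds for all $\X_0$ with $\rank(\X_0)\le r$, all $\et\in\R^p$ and all $\lambda>0$ such that
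\[
\lambda\ge\lambda_c/2\qquad\text{or}\qquad p\le mn/2.
\]
$\mathrm{(I)}$ Every solution to \eqref{lasso} satisfies \eqref{gx}.

\noindent$\mathrm{(II)}$ If $\X_0$ has $r$ equal nonzero singular values and $\|\X_0\|_F\ge\|\et\|_2/\sqrt p$, then every solution satisfies
\[
\dist(\Xh,\X_0)\ge\min\Big\{\frac{\|\X_0\|_F}{2},\ c\,\frac{\lambda\sqrt r}{p}-C\,\frac{\|\et\|_2}{\sqrt p}\Big\}.
\]
\end{thm}

By (I), the choice $\lambda=\lambda_c$ gives the error $O(\|\et\|_2/\sqrt p)$. By (II), for large $r$ and signals of large norm with equal singular values, every $\lambda>2\sqrt{2p}\|\et\|_2$ is worse by a factor of order at least $\sqrt r$.

\subsubsection{Sparse Signals}
Let $\bm A\in\R^{p\times d}$ be a standard Gaussian matrix, let $\x_0\in\R^d$ have at most $r$ nonzero entries, where $1\le r\le d$, and let $\y=|\bm A\x_0|+\et$. Consider
\begin{equation}\label{sparse}
\hat\x\in\argmin_{\x\in\R^d}\ \||\bm A\x|-\y\|_2^2+\lambda\|\x\|_1,\qquad\lambda>0.
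\end{equation}

\begin{thm}\label{thm:sparse}
$\mathrm{(I)}$ Let $p\ge Cr\log(ed/r)$. With probability at least $1-\exp(-cp)$, for all such $\x_0$, all $\et$ and all $\lambda\ge\|\et\|_2\sqrt{\log(ed)}$, every solution to \eqref{sparse} satisfies $\dist(\hat\x,\x_0)\lesssim\lambda\sqrt r/p+\|\et\|_2/\sqrt p$.

\noindent$\mathrm{(II)}$ Theorem \ref{thm:main} holds for \eqref{sparse} if $mn$ is replaced by $d$, and $\kappa$ is replaced by $\sqrt{2\log(d/p)}$ both in (i) and in $\lambda_c$.
\end{thm}

\subsection{Related Work}

\subsubsection{Phase Retrieval}
Huang and Xu \cite[Theorem 1.5]{HX} obtained the bound in Theorem \ref{thm:sparse} (I) for $\lambda\gtrsim\|\et\|_1+\|\et\|_2\sqrt{\log d}$. They conjectured that $\lambda\gtrsim\|\et\|_2\sqrt{\log d}$ suffices, and part (I) confirms this. The influence of $\sum_i\eta_i$ on amplitude-based least squares was identified in \cite{HX,XX}. The lower bounds in \cite{HX,XX} and \cite[Theorem 1.3]{GX} require noise with a substantial mean, whereas Theorem \ref{thm:main} concerns centered noise. Regularized intensity-based models are studied in \cite{GF}, and the tuning of constrained models in \cite{ZS}.

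\subsubsection{Low-rank Matrix Recovery}
For signed measurements and Gaussian noise, the error bound $\lambda\sqrt r/p$ and the minimax rate are due to Cand\`es and Plan \cite{CP}. Theorem \ref{thm:upper} shows that the amplitude-based Lasso attains the same rate for a fixed signal. The case $p\le mn/2$ of Theorem \ref{thm:worst} uses the quotient property, which Wojtaszczyk \cite{Woj} used for sparse recovery with an unknown noise level and which was carried over to the nuclear norm in \cite{CP}.

\subsubsection{Fitting Noisy Data}
The work closest in method is that of Zhou, Dai, Koehler and Srebro \cite{ZDKS}. Under conditions on the covariance, they prove consistency of the minimum $\ell_2$-norm interpolator in phase retrieval with \emph{nonnegative} data. They also prove consistency of the minimum nuclear-norm interpolator of signed measurements when $(m+n)r\ll p\ll mn$ and $m/n\to0$. We follow \cite{ZDKS,ZKSSS} in combining Gordon's comparison, a Moreau envelope of the loss, and a competitor that fits the residual. Shamir \cite{Sha} observed that interpolation through a nonlinear link can change the effective loss and thereby cause bias. To our knowledge, the sharp threshold for the amplitude-based Lasso and the formula for its error below the threshold are new.

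\section{Preliminaries}
For $\X_0$ of rank at most $r$ and any $\X$, we write
\[
D:=\dist(\X,\X_0),\qquad\Delta:=\|\X\|_*-\|\X_0\|_*,\qquad\Gamma:=\big\||\A(\X)|-|\A(\X_0)|\big\|_2 .
\]
The operator norm is $\|\cdot\|$, the entrywise product is $\odot$, and $\sgn(0)=1$. For an $n\times m$ standard Gaussian matrix $\G$, each of the events
\begin{equation}\label{ds}
\|\G\|>\sqrt n+\sqrt m+t,\qquad\sigma_{\min}(\G)<|\sqrt n-\sqrt m|-t
\end{equation}
has probability at most $\exp(-t^2/2)$ \cite[Theorem II.13]{DS}.

\subsection{The Nuclear Norm and the Strong Restricted Isometry Property}

\begin{lemma}\label{lem:nuc}
For $\HH=\X\pm\X_0$, we have $\Delta\ge-\sqrt r\|\HH\|_F$ and $\|\HH\|_*\le\Delta+3\sqrt r\|\HH\|_F$.
\end{lemma}
\begin{proof}
By symmetry let $\HH=\X-\X_0$. The nuclear norm has a subgradient at $\X_0$ of Frobenius norm at most $\sqrt r$, which gives the first inequality. By \cite[Lemmas 2.3 and 3.4]{RFP}, $\HH=\HH_0+\HH_c$ with $\rank(\HH_0)\le2r$, $\langle\HH_0,\HH_c\rangle=0$ and $\|\X_0+\HH_c\|_*=\|\X_0\|_*+\|\HH_c\|_*$. Thus $\Delta\ge\|\HH_c\|_*-\|\HH_0\|_*$, and $\|\HH\|_*\le\Delta+2\|\HH_0\|_*\le\Delta+2\sqrt{2r}\|\HH\|_F$.
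\end{proof}

Let $\A_I$ denote the measurements with indices in $I\subset\{1,\ldots,p\}$.

\begin{lemma}[{\cite[Lemma 2.9]{GX}}]\label{lem:srip}
There are absolute constants $C_0,c_-,c_+>0$ with the following property. If $1\le k\le\min\{m,n\}$ and $p\ge C_0\kappa^2k$, then with probability at least $1-\exp(-cp)$,
\[
c_-\sqrt p\|\HH\|_F\le\|\A_I(\HH)\|_2\le c_+\sqrt p\|\HH\|_F\qquad\text{whenever }\rank(\HH)\le k\text{ and }\#I\ge p/2 .
\]
\end{lemma}

\begin{lemma}\label{lem:two}
Let $p\ge C\kappa^2r$. With probability at least $1-\exp(-cp)$, all $\X$ and all $\X_0$ of rank at most $r$ satisfy
\[
\sqrt pD\lesssim\Gamma+\kappa\Delta_+,\qquad\Gamma\lesssim\sqrt pD+\kappa\Delta_+ .
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:srip} with $k=\min\{m,n,\lfloor p/(C_0\kappa^2)\rfloor\}$. Cut the singular value decomposition of $\HH=\X\pm\X_0$ into consecutive blocks $\HH_1,\HH_2,\ldots$ of $k$ terms, and put $\tau=\sum_{j\ge2}\|\HH_j\|_F$. For $\#I\ge p/2$,
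\[
c_-\|\HH\|_F-(c_-+c_+)\tau\le\|\A_I(\HH)\|_2/\sqrt p\le c_+(\|\HH\|_F+\tau).
\]
If $k=\min\{m,n\}$, then $\tau=0$. Otherwise Lemma \ref{lem:nuc} gives
\[
\tau\le\|\HH\|_*/\sqrt k\lesssim\kappa\Delta_+/\sqrt p+\kappa\sqrt{r/p}\,\|\HH\|_F,
\]
and the last term is absorbed when $C$ is large. The signs of $\A(\X)$ and $\A(\X_0)$ either agree or disagree on a set $I$ with $\#I\ge p/2$. Hence $\Gamma\ge\|\A_I(\HH)\|_2$ for one choice of $\HH$, while $\Gamma\le\|\A(\HH)\|_2$ for both. This proves the two inequalities.
\end{proof}

\subsection{Gaussian Comparison}
We use the following form of Gordon's theorem.

\medskip\noindent\textbf{Gaussian Min-max Theorem \cite{Gor,TOH}:} Let $\bm B\in\R^{p\times d}$, $\G\in\R^d$ and $\h\in\R^p$ have independent standard Gaussian entries. Let $K_1\subset\R^d$ and $K_2\subset\R^p$ be compact and let $f$ be continuous. For every $\gamma\in\R$,
\begin{multline*}
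\PP\Big[\min_{\x\in K_1}\max_{\uu\in K_2}\langle\uu,\bm B\x\rangle+f(\x,\uu)<\gamma\Big]\\
\le2\,\PP\Big[\min_{\x\in K_1}\max_{\uu\in K_2}\|\x\|_2\langle\h,\uu\rangle-\|\uu\|_2\langle\G,\x\rangle+f(\x,\uu)\le\gamma\Big].
\end{multline*}

\begin{lemma}\label{lem:gordon}
For every $\sigma$-compact set $T\subset\R^d\times\R^p$,
\[
\PP\big[\exists\x:(\x,\bm B\x)\in T\big]\le2\,\PP\big[\exists(\x,\z)\in T:\big\|\z-\|\x\|_2\h\big\|_2\le\langle\G,\x\rangle\big].
\]
\end{lemma}
\begin{proof}
By exhaustion we may assume that $T$ is compact. Apply the theorem in dimension $d+p$, with $K_1=\{(\x,\delta\z):(\x,\z)\in T\}$, $K_2$ the unit ball, $f=-\langle\uu,\z\rangle$ and $\gamma>0$. As $\delta\downarrow0$, the two min-max values converge pointwise to $\min_T\|\bm B\x-\z\|_2$ and $\min_T(\|\z-\|\x\|_2\h\|_2-\langle\G,\x\rangle)_+$. By Fatou's lemma, the probability that the first limit is zero is at most twice the probability that the second is at most $\gamma$. Now let $\gamma\downarrow0$.
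\end{proof}

For a fixed signal, write $\X_0=s\X_1$ with $s\ge0$, $\|\X_1\|_F=1$ and $\rank(\X_1)\le r$. Put $\g=\A(\X_1)$, so that $\y=s|\g|+\et$. Decompose each $\X$ as
\[
\X=\alpha\X_1+\X^\perp,\qquad\langle\X^\perp,\X_1\rangle=0,\qquad\beta:=\|\X^\perp\|_F .
\]
Then $D^2=(|\alpha|-s)^2+\beta^2$. Let $\h\sim\mathcal N(\bm0,\bm I_p)$ be independent of $\g$, and set $\uu_{\alpha,\beta}:=|\alpha\g+\beta\h|$.

\begin{lemma}\label{lem:red}
Let $t>0$, $\kappa'=\kappa+t$ and $\rho=4\kappa'\sqrt r$. Let $T\subset\R^{n\times m}\times\R^p$ be a closed set depending measurably on $\g$. Then
\[
\PP\big[\exists\X:(\X,\A(\X))\in T\big]\le2\,\PP\big[\exists(\X,\z)\in T\text{ satisfying \eqref{aux}}\big]+2\exp(-t^2/2),
\]
where
\begin{equation}\label{aux}
\big\||\z|-\uu_{\alpha,\beta}\big\|_2\le\kappa'\Delta+\rho D .
\end{equation}
\end{lemma}
\begin{proof}
The restriction of $\A$ to the orthogonal complement of $\X_1$ is independent of $\g$. Condition on $\g$ and apply Lemma \ref{lem:gordon} to the $\sigma$-compact set $\{(\X^\perp,\z-\alpha\g):(\X,\z)\in T\}$. The event on the right becomes the existence of $(\X,\z)\in T$ with $\|\z-\alpha\g-\beta\h\|_2\le\langle\G,\X^\perp\rangle$, where $\G$ is an independent $n\times m$ standard Gaussian matrix. Since $\X^\perp=(\X\mp\X_0)-(\alpha\mp s)\X_1$, Lemma \ref{lem:nuc} gives $\|\X^\perp\|_*\le\Delta+4\sqrt rD$. Thus \eqref{aux} follows when $\|\G\|\le\kappa'$, and we conclude by \eqref{ds}.
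\end{proof}

\subsection{The Quotient Property with a Sharp Constant}
The next lemma, a form of the Dvoretzky--Milman theorem, shows that the coefficient of $\Delta$ in \eqref{aux} is asymptotically attained.

\begin{lemma}\label{lem:quot}
Suppose that $\kappa^2/p\to0$ and $p/(mn)\to0$. There is a sequence $\delta\downarrow0$ such that, with probability tending to one, every $\bm w\in\R^p$ equals $\A(\W)$ for some $\W$ with $\|\W\|_*\le(1+\delta)\|\bm w\|_2/\kappa$.
\end{lemma}
\begin{proof}
The image under $\A$ of the nuclear unit ball has support function $\x\mapsto\|\A^*(\x)\|$. It therefore suffices to show, for each fixed $\epsilon>0$, that $\min_{\|\x\|_2=1}\|\A^*(\x)\|>(1-\epsilon)\kappa$ with probability tending to one.

Choose integers $k$ with $p/\kappa^2\ll k\ll\min\{m,n\}$. Let $N(\bm Z)$ be the average of the $k$ largest singular values of $\bm Z$. This is a norm, and $N(\bm Z)\le\min\{\|\bm Z\|,\|\bm Z\|_F/\sqrt k\}$. Applying Lemma \ref{lem:gordon} to $\A^*$ and $T=\{(\x,\bm Z):\|\x\|_2=1,\ N(\bm Z)\le(1-\epsilon)\kappa\}$, we bound the failure probability by
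\[
2\,\PP\big[N(\G)\le(1-\epsilon)\kappa+\|\h\|_2/\sqrt k\big],
\]
where $\G\in\R^{n\times m}$ and $\h\in\R^p$ are standard Gaussian. In probability, $\|\h\|_2/\sqrt k=o(\kappa)$ and $N(\G)\ge\sigma_k(\G)\ge(1-o(1))\kappa$. The last inequality follows from the Marchenko--Pastur law along subsequences on which $m/n$ has a limit in $(0,\infty)$, and from \eqref{ds} when the limit is $0$ or $\infty$.
\end{proof}

\section{Proofs of the Main Results}
We first state three lemmas, whose proofs are in the appendix.

\begin{lemma}\label{lem:plane}
Fix $\et\in\R^p$, where $p\ge C$. With probability at least $1-\exp(-cp)-2\exp(-c\kappa^2)$, all $(\alpha,\beta)$ satisfy
\[
\|\uu_{\alpha,\beta}-\y\|_2^2-\|\et\|_2^2\ge c_-^2pD^2-2\Big(\Big|\sum_i\eta_i\Big|+\kappa\|\et\|_2\Big)D .
\]
\end{lemma}

For square-integrable random variables $U\ge0$ and $Y$, and for $\mu>0$, define
\begin{equation}\label{psi}
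\psi_\mu(U,Y):=\min_{V\in L^2,\ V\ge0}\Big\{\frac{\E(V-Y)^2-\E Y_-^2}{2\mu}+\|V-U\|_{L^2}\Big\}.
\end{equation}
The minimum is attained by convexity and coercivity. The first term is nonnegative and vanishes only for $V=Y_+$. Accordingly, for $\mu=0$ we require $V=Y_+$ and set $\psi_0(U,Y):=\|Y_+-U\|_{L^2}$. Vectors in $\R^p$ are regarded as random variables on $\{1,\ldots,p\}$ with the uniform probability.

\begin{lemma}\label{lem:psi}
$\mathrm{(I)}$ The function $\psi_\mu$ is $1$-Lipschitz in $U$, and $\psi_\mu(U,Y)\ge\|U-Y_+\|_{L^2}-\mu/2$.

\noindent$\mathrm{(II)}$ Suppose that $(U_j,Y_j)\to(U,Y)$ in law with convergence of second moments, that $\mu_j\to\mu\ge0$, and that $\|U-Y_+\|_{L^2}>0$. Then $\psi_{\mu_j}(U_j,Y_j)\to\psi_\mu(U,Y)$.
\end{lemma}

\begin{lemma}\label{lem:pop}
Let $g,h\sim\mathcal N(0,1)$ and $\xi$ be independent, and put
\[
\Phi(\alpha,\beta):=\psi_{\ell\sigma}\big(|\alpha g+\beta h|,\ s|g|+\xi\big),\qquad\alpha\in\R,\ \beta\ge0 .
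\]
If $\ell<1$, then \eqref{beq} has a unique solution in $[s,\infty)$, and $\Err>0$. For every $\ell\ge0$, the set of minimizers of $\Phi$ is $\{(\pm(s+\Err),0)\}$ if $s>0$, and $\{\alpha^2+\beta^2=\Err^2\}$ if $s=0$.
\end{lemma}

Since $\xi$ takes both signs with positive probability, $(s|g|+\xi)_+$ is not a function of $(g,h)$. The last hypothesis of Lemma \ref{lem:psi} (II) therefore holds for all the pairs that define $\Phi$. For the same reason, $S(b)>0$ for all $b\ge0$.

\subsection{Proofs for Noise Independent of the Measurements}

\subsection*{A. Proof of Theorem \ref{thm:upper}}
\begin{proof}
Put $Q=\||\z|-\y\|_2$ and
\[
T=\Big\{(\X,\z):\ Q^2+\lambda\Delta\le\|\et\|_2^2,\quad D\ge\frac{15}{c_-^2p}\Big(\lambda\sqrt r+\Big|\sum_i\eta_i\Big|\Big)\Big\}.
\]
Every solution $\Xh$ satisfies the first condition with $\z=\A(\Xh)$, by comparison with $\X_0$. By Lemma \ref{lem:red} and $t\le\kappa\le\sqrt p$, it suffices to show that no element of $T$ satisfies \eqref{aux} on the event of Lemma \ref{lem:plane}.

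Suppose that $(\X,\z)\in T$ satisfies \eqref{aux}. Since $\lambda\ge2\kappa'\|\et\|_2$,
\[
\kappa'\Delta\le\frac{\kappa'(\|\et\|_2+Q)}{\lambda}\,(\|\et\|_2-Q)\le(\|\et\|_2-Q)_+ .
\]
Lemma \ref{lem:nuc} also gives $Q^2\le\|\et\|_2^2+\lambda\sqrt rD$. Therefore
\[
\|\uu_{\alpha,\beta}-\y\|_2\le Q+\kappa'\Delta+\rho D\le\big(\|\et\|_2^2+\lambda\sqrt rD\big)^{1/2}+\rho D .
\]
Squaring, and using $2\rho\|\et\|_2\le4\lambda\sqrt r$ and $\rho\le8\kappa\sqrt r$, we obtain
\[
\|\uu_{\alpha,\beta}-\y\|_2^2-\|\et\|_2^2\le2\lambda\sqrt rD+2\rho\|\et\|_2D+2\rho^2D^2\le6\lambda\sqrt rD+128\kappa^2rD^2 .
\]
Take $C$ so large that $128\kappa^2r\le c_-^2p/2$. As $2\kappa\|\et\|_2\le\lambda$ and $D>0$, Lemma \ref{lem:plane} yields $c_-^2pD/2\le7\lambda\sqrt r+2|\sum_i\eta_i|$. This contradicts the definition of $T$.
\end{proof}

\subsection*{B. Proof of Theorem \ref{thm:main}}
\begin{proof}
Condition (i) implies $\kappa\to\infty$. Take $t=\sqrt\kappa$ in Lemma \ref{lem:red}, so that $\kappa'/\kappa\to1$ and $\rho/\sqrt p\to0$. Put $\mu_p=\lambda/(2\kappa'\sqrt p)$, which tends to $\ell\sigma$, and
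\[
J(\X,\z):=\frac{\||\z|-\y\|_2^2-\|\y_-\|_2^2}{2\mu_pp}+\frac{\kappa'\Delta}{\sqrt p},\qquad\Phi_p(\alpha,\beta):=\psi_{\mu_p}(\uu_{\alpha,\beta},\y).
\]
The solutions to \eqref{lasso} are exactly the minimizers of $J(\X,\A(\X))$.

Step 1: Convergence of $\Phi_p$.
For bounded continuous $f$, the average $p^{-1}\sum_if(g_i,h_i,\eta_i)$ has variance $O(1/p)$, and by (ii) its mean tends to $\E f(g,h,\xi)$. Hence the empirical law of $(g_i,h_i,\eta_i)$ converges in probability to the law of $(g,h,\xi)$. The second moments converge as well. By Lemma \ref{lem:psi} (II), $\Phi_p\to\Phi$ pointwise in probability.

With probability tending to one, both singular values of the $p\times2$ matrix $[\g,\h]/\sqrt p$ lie in $[1/2,2]$. By Lemma \ref{lem:psi} (I), $\Phi_p$ is then $2$-Lipschitz, so the convergence is uniform on compact sets. On the same event,
\begin{equation}\label{coer}
\Phi_p(\alpha,\beta)\ge\tfrac12\sqrt{\alpha^2+\beta^2}-K
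\end{equation}
for large $p$, where $K$ depends only on $s,\sigma,\ell$. Likewise $\Phi$ is continuous and coercive.

Step 2: An upper bound for the minimum.
Let $a=s+\Err$, and let $\bm v\ge0$ attain the minimum that defines $\Phi_p(a,0)$. On the event of Lemma \ref{lem:quot}, choose $\W$ with
\[
\A(\W)=\sgn(\g)\odot(\bm v-a|\g|),\qquad\|\W\|_*\le(1+\delta)\big\|\bm v-a|\g|\big\|_2/\kappa .
\]
The matrix $\X=a\X_1+\W$ has $|\A(\X)|=\bm v$ and $\Delta\le\sqrt r\,\Err+\|\W\|_*$. Thus every solution satisfies
\begin{equation}\label{level}
J(\Xh,\A(\Xh))\le L:=(1+\delta)\frac{\kappa'}{\kappa}\Phi_p(a,0)+\kappa'\sqrt{r/p}\;\Err .
\end{equation}
The level $L$ depends on $\A$ only through $\g$. By Step 1 and Lemma \ref{lem:pop}, $L\to\min\Phi$ in probability.

Step 3: Location of the solutions.
Fix $\epsilon>0$, and let $\Omega$ be the set of $(\alpha,\beta)$ at distance at least $\epsilon$ from the minimizers of $\Phi$. Then $\inf_\Omega\Phi=\min\Phi+3\gamma$ for some $\gamma>0$. Let
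\[
T=\{(\X,\z):J(\X,\z)\le L,\ (\alpha,\beta)\in\Omega\}.
\]
If $(\X,\z)\in T$ satisfies \eqref{aux}, then the choice $V=|\z|$ in \eqref{psi} gives
\begin{equation}\label{contra}
\Phi_p(\alpha,\beta)-\rho D/\sqrt p\le J(\X,\z)\le L .
\end{equation}
With probability tending to one, the left-hand side exceeds $\min\Phi+2\gamma$ on all of $\Omega$. Outside a large fixed disc this follows from \eqref{coer} and $D\le\sqrt{\alpha^2+\beta^2}+s$, and inside the disc it follows from uniform convergence. Also $L\le\min\Phi+\gamma$ with probability tending to one, and then \eqref{contra} is impossible.

By Lemma \ref{lem:red} and \eqref{level}, the probability that some solution has $(\alpha,\beta)\in\Omega$ tends to zero. Since $\dist(\X,a'\X_1)^2=(|\alpha|-a')^2+\beta^2$ for every $a'\ge0$, all assertions now follow from Lemma \ref{lem:pop}.
\end{proof}

\begin{remark}\label{rmk:linear}
For signed data $\y=\A(\X_0)+\et$ and the loss $\|\A(\X)-\y\|_2^2$, Lemma \ref{lem:red} and the three steps apply after deleting the absolute values, the constraint $V\ge0$ and the terms involving $Y_-$. With $x=\|U-Y\|_{L^2}$, the functional \eqref{psi} becomes $x^2/(2\mu)$ for $x<\mu$ and $x-\mu/2$ otherwise, which is strictly increasing in $x$. In the limit $x^2=\sigma^2+(\alpha-s)^2+\beta^2$, so $(s,0)$ is the only minimizer. Hence $\|\Xh-\X_0\|_F\to0$ in probability for every $\ell\in[0,\infty)$.
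\end{remark}

\subsection*{C. Proof of Corollary \ref{cor:gauss}}
\begin{proof}
Let $\ell<1$, write $b=\sigma\cot\varphi$ with $\varphi\in(0,\pi/2]$, and abbreviate $M=M(b)$ and $S=S(b)$. Polar coordinates give $\PP[b|g|+\xi<0]=\varphi/\pi$ and
\[
\Err=\frac2\pi\int_0^\varphi\sin x\,(\sigma\cos x-b\sin x)\,dx=\frac\sigma\pi(1-\varphi\cot\varphi)\asymp\sigma\varphi^2 .
\]
If $\ell=0$, then $b=s$, which proves the explicit formula. In general $M=b+\Err\asymp\sigma/\varphi$.

Gaussian integration by parts gives $\E[\xi Z_b]=\sigma^2(1-\varphi/\pi)$. Since $\E Z_b^2=bM+\E[\xi Z_b]$ and $b\le M$, we get $S^2\le\sigma^2(1-\varphi/\pi)$. Since $S=\|Z_b-M|g|\|_{L^2}$, the Cauchy--Schwarz inequality gives $\sigma S\ge\E[\xi Z_b]$. Together these show that $1-S/\sigma\asymp\varphi$.

Put $\theta=1-(b-s)/M=(s+\Err)/M\in(0,1]$. Then $\theta\asymp\varphi(s/\sigma+\varphi^2)$, and \eqref{beq} reads $\ell=(1-\theta)S/\sigma$. Hence $1-\ell\asymp\theta+\varphi\asymp\varphi(1+s/\sigma)$. Substituting this into $\Err\asymp\sigma\varphi^2$ finishes the proof.
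\end{proof}

\subsection*{D. Proof of Theorem \ref{thm:minimax}}
\begin{proof}
Assume $n\ge m$, and put $\delta=\sigma/(2\sqrt p)$ and $k=\lfloor nr/2\rfloor$. For $\bm\varepsilon\in\{\pm1\}^k$, let $\X_{\bm\varepsilon}$ vanish outside the first $r$ columns, equal $\delta\varepsilon_j$ in $k$ prescribed positions of these columns, and equal $\delta$ in the other $nr-k$ positions. These matrices have the required rank and norm. Any two have a nonnegative inner product, so $\dist(\X_{\bm\varepsilon},\X_{\bm\varepsilon'})=2\delta\sqrt{H(\bm\varepsilon,\bm\varepsilon')}$, where $H$ is the Hamming distance.

If $H(\bm\varepsilon,\bm\varepsilon')=1$, the Kullback--Leibler divergence between the laws of $(\A,\y)$ is at most $p(2\delta)^2/(2\sigma^2)=1/2$. Their total variation distance is then at most $1/2$. Let $\tilde{\bm\varepsilon}$ minimize $\dist(\tilde\X,\X_{\bm\varepsilon})$. Assouad's lemma \cite[Theorem 2.12]{Tsy} gives an $\bm\varepsilon$ with $\E H(\tilde{\bm\varepsilon},\bm\varepsilon)\ge k/4$, and so $H(\tilde{\bm\varepsilon},\bm\varepsilon)\ge k/8$ with probability at least $1/8$. On this event, $\dist(\tilde\X,\X_{\bm\varepsilon})\ge\delta\sqrt{k/8}\ge c\sigma\kappa\sqrt{r/p}$.
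\end{proof}

\subsection{Proofs for Arbitrary Noise and Sparse Signals}

\subsection*{A. Proof of Theorem \ref{thm:worst}}
\begin{proof}
We work on the event of Lemma \ref{lem:two} and evaluate $D,\Delta,\Gamma$ at $\Xh$. Comparison with $\X_0$ gives
\begin{equation}\label{basic}
\||\A(\Xh)|-\y\|_2^2+\lambda\Delta\le\|\et\|_2^2 .
\end{equation}
We claim that
\begin{equation}\label{claim}
\kappa\Delta\le10\|\et\|_2,
\end{equation}
and verify this last.

(I) By \eqref{basic} and Lemma \ref{lem:nuc}, $\Gamma\le2\|\et\|_2+(\lambda\sqrt rD)^{1/2}$. Lemma \ref{lem:two} and \eqref{claim} then give $\sqrt pD\lesssim\|\et\|_2+(\lambda\sqrt rD)^{1/2}$, which implies \eqref{gx}.

(II) Let $s=\|\X_0\|_F$ and assume $D\le s/2$. Lemma \ref{lem:two} and \eqref{claim} give $\Gamma\lesssim\sqrt pD+\|\et\|_2\lesssim\sqrt p\,s$. The same lemma with $\X=\bm0$ gives $\|\A(\X_0)\|_2\lesssim\sqrt p\,s$. The objective at $x\Xh$, $x>0$, is a quadratic in $x$ with its minimum at $x=1$. Therefore
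\[
\lambda\|\Xh\|_*=2\big\langle\y-|\A(\Xh)|,|\A(\Xh)|\big\rangle\le2(\|\et\|_2+\Gamma)(\|\A(\X_0)\|_2+\Gamma)\lesssim(\|\et\|_2+\sqrt pD)\sqrt p\,s .
\]
Since $\|\Xh\|_*\ge\sqrt r(s-D)\ge\sqrt r\,s/2$, we obtain $\lambda\sqrt r\lesssim\sqrt p\|\et\|_2+pD$, as required.

We now prove \eqref{claim}. If $\lambda\ge\kappa\|\et\|_2$, it follows from \eqref{basic}. If $p\le mn/2$, then by \eqref{ds} the $p\times mn$ matrix of $\A$ has least singular value at least $\sqrt{mn}/5$ with probability at least $1-\exp(-cp)$. The vector $\bm w=\sgn(\A(\X_0))\odot(\y_+-|\A(\X_0)|)$ satisfies $|w_i|\le|\eta_i|$. It thus has a preimage $\W$ with
\[
\|\W\|_*\le\sqrt{\min\{m,n\}}\cdot5\|\et\|_2/\sqrt{mn}\le10\|\et\|_2/\kappa .
\]
As $|\A(\X_0+\W)|=\y_+$, the matrix $\X_0+\W$ minimizes the first term in \eqref{lasso}. Hence $\|\Xh\|_*\le\|\X_0+\W\|_*$ for every $\lambda>0$, and \eqref{claim} follows.
\end{proof}

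\subsection*{B. Proof of Theorem \ref{thm:sparse}}
\begin{proof}
Lemma \ref{lem:nuc} holds for the $\ell_1$ norm, as one sees by splitting a vector into its parts on and off the support of $\x_0$.

(I) By \cite[Theorem 2.1]{VX}, the conclusion of Lemma \ref{lem:srip} holds for $k$-sparse vectors when $p\ge C_0k\log(ed/k)$. Let $K$ be a large absolute integer, put $\kappa=\sqrt{\log(ed)}$, and take
\[
k=\min\big\{d,\ \max\{Kr,\lfloor p/(C_0\kappa^2)\rfloor\}\big\}.
\]
This choice is admissible when $C\ge C_0K$. Either $k=d$, or else $r/k\le1/K$ and $k^{-1/2}\lesssim\kappa/\sqrt p$. The proof of Lemma \ref{lem:two} therefore applies, with blocks of $k$ coordinates in decreasing order of magnitude. For $\lambda\ge\kappa\|\et\|_2$, \eqref{basic} implies \eqref{claim}, and we conclude as in Theorem \ref{thm:worst} (I).

(II) Put $\kappa=\sqrt{2\log(d/p)}$, which tends to infinity. It suffices to establish the counterparts of Lemmas \ref{lem:red} and \ref{lem:quot}. For a standard Gaussian $\G\in\R^d$,
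\[
\langle\G,\x^\perp\rangle\le\kappa\|\x^\perp\|_1+\|(|\G|-\kappa)_+\|_2\,\beta,\qquad\E\|(|\G|-\kappa)_+\|_2^2\le d\int_0^\infty2xe^{-\kappa^2/2-\kappa x}dx=\frac{2p}{\kappa^2}.
\]
By Markov's inequality, Lemma \ref{lem:red} holds with $\kappa'=\kappa$, with $\rho=4\kappa\sqrt r+\sqrt{p/\kappa}=o(\sqrt p)$, and with $4/\kappa$ in place of $2\exp(-t^2/2)$.

In Lemma \ref{lem:quot}, let $N(\z)$ be the average of the $p$ largest $|z_j|$, so that $N(\z)\le\min\{\|\z\|_\infty,\|\z\|_2/\sqrt p\}$. Then $\|\h\|_2/\sqrt p=o(\kappa)$ in probability. Moreover $N(\G)\ge(1-o(1))\kappa$, because for each $\epsilon\in(0,1)$ the number of $j$ with $|G_j|>(1-\epsilon)\kappa$ is binomial with mean much larger than $p$. The proof of Theorem \ref{thm:main} now applies.
\end{proof}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:plane}}
\begin{proof}
Put $\bm v=\uu_{\alpha,\beta}-s|\g|$, so that the left-hand side equals $\|\bm v\|_2^2-2\langle\et,\bm v\rangle$. Lemma \ref{lem:srip} for $2\times1$ matrices and the sign argument in Lemma \ref{lem:two} give $\|\bm v\|_2\ge c_-\sqrt pD$ for all $(\alpha,\beta)$, with probability at least $1-\exp(-cp)$.

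Let $\bm a_i=(g_i,h_i)$ and $f(\x)=\sum_i\eta_i|\langle\bm a_i,\x\rangle|$. Then $\langle\et,\bm v\rangle=f(\alpha,\beta)-f(\pm s,0)$, so it remains to bound the Lipschitz constant of $f$. Since $f$ is piecewise linear, this constant is almost surely the supremum of $\|\bm F(\x)\|_2$ over nonzero rational $\x\in\R^2$, where
\[
\bm F(\x)=\sum_i\eta_i\sgn(\langle\bm a_i,\x\rangle)\bm a_i,\qquad\|\E\bm F(\x)\|_2=\sqrt{2/\pi}\,\Big|\sum_i\eta_i\Big| .
\]
Let $Z=\sup_{\x}\|\bm F(\x)-\E\bm F(\x)\|_2$, and symmetrize with independent random signs $\varepsilon_i$. Conditionally on the $\bm a_i$, replace each by $\pm\bm a_i$ so that it lies in the upper half-plane. This leaves the summands unchanged. After ordering the vectors by angle, the sequence $\sgn(\langle\bm a_i,\x\rangle)$ changes at most once. The symmetrized sum thus equals $\pm(2\bm P_j-\bm P_p)$ for some $j$, where $\bm P_j=\sum_{i\le j}\varepsilon_i\eta_i\bm a_i$. Unconditionally, $\bm P_p\sim\mathcal N(\bm0,\|\et\|_2^2\bm I_2)$. Symmetrization and L\'evy's maximal inequality give, for $q\ge1$,
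\[
(\E Z^q)^{1/q}\le6\big(\E\max_j\|\bm P_j\|_2^q\big)^{1/q}\le12\big(\E\|\bm P_p\|_2^q\big)^{1/q}\lesssim\sqrt q\,\|\et\|_2 .
\]
Hence $Z\le\kappa\|\et\|_2$ with probability at least $1-2\exp(-c\kappa^2)$.
\end{proof}

\section{Proof of Lemma \ref{lem:psi}}
\begin{proof}
We first derive a scalar formula for $\psi_\mu$. Assume that $\mu>0$ or $\|U-Y_+\|_{L^2}>0$; in the remaining case the lower bound in (I) is trivial. In \eqref{psi}, write
\[
\|V-U\|_{L^2}=\min_{\omega\ge0}\Big\{\frac\omega2+\frac{\E(V-U)^2}{2\omega}\Big\},
\]
where $\omega=0$ is allowed only for $V=U$ and gives the value $0$. For fixed $\omega$, put $\theta=\omega/(\omega+\mu)$ and minimize pointwise in $V$. The minimizer is
\begin{equation}\label{V}
V=(\theta Y+(1-\theta)U)_+ .
\end{equation}
For $\omega,\mu>0$, the pointwise minimum at $(U,Y)=(u,y)$ equals $y_+^2/(2(\omega+\mu))$ when $u=0$. Its derivative in $u$ is $(u-V)/\omega=\min\{u-y,u/\theta\}/(\omega+\mu)$. Therefore
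\begin{equation}\label{rep}
\psi_\mu(U,Y)=\min_{\omega\ge0,\ \omega+\mu>0}\Big\{\frac\omega2+\frac{\E q_\theta(U,Y)}{2(\omega+\mu)}\Big\},\qquad q_\theta(u,y):=y_+^2+2\int_0^u\min\{x-y,x/\theta\}\,dx .
\end{equation}
With $x/0=\infty$, the cases $\omega=0$ and $\mu=0$ are included, since $q_0=(u-y)^2-y_-^2$ and $q_1=(u-y_+)^2$. The optimal $V$ in \eqref{psi} satisfies \eqref{V} with $\omega=\|V-U\|_{L^2}$. The function $q_\theta(u,y)$ is jointly continuous, and $(u-y_+)^2\le q_\theta(u,y)\le(u-y)^2$.

(I) The Lipschitz property is immediate from \eqref{psi}. The lower bound follows from \eqref{rep}, the inequality $q_\theta\ge(u-y_+)^2$ and the arithmetic-geometric mean inequality.

(II) By continuity and uniform integrability, $\E q_{\theta_j}(U_j,Y_j)\to\E q_\theta(U,Y)$ whenever $\theta_j\to\theta$. Using an optimal $\omega$ for the limit in \eqref{rep}, we get $\limsup_j\psi_{\mu_j}(U_j,Y_j)\le\psi_\mu(U,Y)$. The optimal $\omega_j$ are therefore bounded. Also $\omega_j+\mu_j$ is bounded away from zero for large $j$, because $\E(U-Y_+)^2>0$. Passing to subsequences along which $\omega_j$ converges gives the matching lower bound.
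\end{proof}

\section{Proof of Lemma \ref{lem:pop}}
\begin{proof}
Write $\mu=\ell\sigma$, $Y=s|g|+\xi$ and $U=|\alpha g+\beta h|$. Then $\|U-Y\|_{L^2}^2=\sigma^2+\E(U-s|g|)^2$.

Suppose first that $\ell\ge1$. By the triangle inequality,
\[
2\mu\,\psi_\mu(U,Y)+\E Y_-^2\ge\min_{\omega\ge0}\big\{(\|U-Y\|_{L^2}-\omega)_+^2+2\mu\omega\big\}.
\]
The right-hand side increases strictly with $\|U-Y\|_{L^2}$. Since $\sigma\le\mu$, it equals $\sigma^2$ when $U=s|g|$, and then $V=U$ gives equality. Thus the minimizers are $(\pm s,0)$. From now on let $\ell<1$.

Step 1: Reduction to $\beta=0$.
Let $a=\sqrt{\alpha^2+\beta^2}$, so that $U$ has the law of $a|g|$. If $s=0$, then $Y$ is independent of $U$, and $\Phi(\alpha,\beta)=\Phi(a,0)$ by \eqref{rep}. If $s>0$ and $\beta>0$, we show that $\Phi(\alpha,\beta)>\Phi(a,0)$. Let $\theta$ correspond to an optimal $\omega$ for $U$ in \eqref{rep}. For $x>0$, the function
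\[
k_x(w):=\E\min\{x-sw-\xi,\ x/\theta\},\qquad w\ge0,
\]
is strictly decreasing, because the minimum equals its first entry on the event $\{\xi\ge0\}$. By Fubini's theorem and $\PP[U>x]=\PP[a|g|>x]$,
\[
\E q_\theta(U,Y)-\E q_\theta(a|g|,Y)=2\int_0^\infty\E\Big[\big(\bm1_{\{U>x\}}-\bm1_{\{a|g|>x\}}\big)\big(k_x(|g|)-k_x(x/a)\big)\Big]dx .
\]
The product is nonnegative. It is positive on $\{U>x>a|g|\}$, which has positive probability since $\beta>0$. This proves the strict inequality.

Step 2: The minimizer on the axis.
It remains to minimize the expression in \eqref{psi} jointly over $V\ge0$ and $U=a|g|$ with $a\ge0$. A minimizer exists by Lemma \ref{lem:psi} (I). The problem is convex, and strictly convex in $V$ if $\mu>0$, while $V=Y_+$ if $\mu=0$. Hence the optimal $V$ is unique. So is the optimal $a$, which must be the projection coefficient $a=\E[|g|V]$.

We claim that $\omega:=\|V-U\|_{L^2}>0$ at the minimizer. For $\mu=0$ this holds because $Y_+$ is not a function of $g$. For $\mu>0$, every pair with $V=U$ has value at least $B:=(\sigma^2-\E Y_-^2)/(2\mu)$. Consider instead
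\[
U_\epsilon=(s+\epsilon^{2/3})|g|,\qquad V_\epsilon=(U_\epsilon+\epsilon\xi)_+ .
\]
As $\epsilon\downarrow0$, we have $(V_\epsilon-U_\epsilon)/\epsilon=\max\{\xi,-U_\epsilon/\epsilon\}\to\xi$ in $L^2$. Hence $\E(V_\epsilon-Y)^2=\sigma^2-2\epsilon\sigma^2+o(\epsilon)$, and this pair has value
\[
B-\epsilon\sigma(1/\ell-1)+o(\epsilon).
\]
This is smaller than $B$ for small $\epsilon$ because $\ell<1$, and the claim follows.

Step 3: The equation for $b$.
By Step 2, $\theta=\omega/(\omega+\mu)\in(0,1]$. Put $b=s+(1-\theta)a/\theta\ge s$. Then \eqref{V} reads $V=\theta Z_b$, so $a=\theta M(b)$ and $\omega=\theta S(b)$. Consequently
\[
b-s=(1-\theta)M(b),\qquad\mu=(1-\theta)S(b),
\]
and $b$ solves \eqref{beq}. Since $\E[|g|(b|g|+\xi)]=b$,
\[
a-s=M(b)-b=\E\big[|g|(b|g|+\xi)_-\big].
\]
The last quantity is positive for every $b\ge0$, because $\PP[\xi<0]>0$ and $|g|$ takes arbitrarily small positive values.

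Conversely, let $b\ge s$ solve \eqref{beq}. Since $M(b)>b$, the number $\theta=1-(b-s)/M(b)$ lies in $(0,1]$. Put $V=\theta Z_b$, $a=\theta M(b)$ and $U=a|g|$. Then $\omega=\|V-U\|_{L^2}=\theta S(b)>0$ and $\theta=\omega/(\omega+\mu)$. Moreover \eqref{V} holds and $a=\E[|g|V]$. These are the first-order conditions of the convex problem in Step 2, whose objective is differentiable where $V\ne U$. Thus $(a,V)$ is its unique minimizer. As $(a,V)$ determines $\omega$, $\theta$ and $b$, the solution of \eqref{beq} is unique. Hence $a=s+\Err$, and Step 1 completes the proof.
\end{proof}

\end{document}
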